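# The quantum query complexity of testing many pairs for independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** One sample of an unknown distribution consists of $K$ pairs of labels, each in $[n]\times[n]$. For every fixed $0<\epsilon\le1/2$, we show that deciding whether all pairs are independent or some pair is $\epsilon$-far from the product of its marginals takes
$$\widetilde\Theta\Big(\min\big\{K^{1/3}n^{2/3},\;K^{1/10}n^{4/5},\;n\big\}\Big)$$
purified quantum queries. For $K=1$ the upper bound is due to Xiong. A quantum search over the pairs, using a shared table and a version of Xiong's marginal checks, is optimal for $K\le n^{4/7}$. Beyond that point a tester without the checks does better, and the speedup over classical sampling lasts until $K$ reaches $n^2$, up to logarithmic factors. If every marginal probability is at most $2/n$, then $\widetilde O(K^{1/6}n^{2/3})$ queries suffice. Uneven marginals can therefore cost a polynomial factor.

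## I. Introduction

Suppose that one run of an experiment returns $K$ pairs $(I_1,J_1),\dots,(I_K,J_K)$, and we want to know whether $I_k$ is independent of $J_k$ for every $k$. Classically this is hardly more expensive than testing one pair, because the same samples serve all the tests. At fixed accuracy, $O(n\log 2K)$ samples suffice [2].

Xiong [1] tests one pair on $[n]\times[n]$ with $\widetilde O(n^{2/3})$ quantum queries at fixed accuracy. That tester builds a classical table of preliminary samples and then counts, quantumly, the new samples that hit the table. Marginal checks discard most hits in frequent rows and columns. The table can plainly be shared among many pairs. We determine how much any tester can save by sharing.

### A. Main results

Let $\Sigma=([n]\times[n])^K$. For a distribution $p$ on $\Sigma$, let $p^k$ be the law of the $k$th pair, with marginals $p_I^k$ and $p_J^k$. Different pairs may be correlated arbitrarily.

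**Definition 1** (Purified quantum query access [3]). An oracle for $p$ is a unitary with $U_p|0\rangle=\sum_y\sqrt{p(y)}\,|y\rangle|\phi_y\rangle$, where the unknown states $|\phi_y\rangle$ are orthonormal. A query is one use of $U_p$ or $U_p^\dagger$, possibly controlled.

An *$\epsilon$-tester* accepts if $p^k=p^k_I\times p^k_J$ for all $k$, and rejects if $\|p^k-p^k_I\times p^k_J\|_1\ge\epsilon$ for some $k$. It must succeed with probability at least $2/3$ for every oracle, whatever the dimension of the auxiliary register. Put
$$Q(n,K)=\min\big\{K^{1/3}n^{2/3},\;K^{1/10}n^{4/5},\;n\big\}.$$
Throughout, $n\ge2$, and tildes on $O,\Omega,\Theta$ hide powers of $\log(2nK)$.

**Theorem 1.** *For $0<\epsilon\le1/2$, every $\epsilon$-tester makes $\widetilde\Omega(Q(n,K))$ queries. This holds even if the $K$ pairs are promised to be independent of one another.*

**Theorem 2.** *For every fixed $0<\epsilon\le1$, there is an $\epsilon$-tester making $\widetilde O(Q(n,K))$ queries. If all values of $p_I^k$ and $p_J^k$ are promised to be at most $2/n$, then $\widetilde O(K^{1/6}n^{2/3})$ queries suffice.*

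| Method | Range | Cost |
|---|---|---|
| Classical samples [2] | all $K$ | $\widetilde O(n)$ |
| The tester of [1] as a black box in a quantum search | all $K$ | $\widetilde O(K^{1/2}n^{2/3})$ |
| This work | $K\le n^{4/7}$ | $\widetilde\Theta(K^{1/3}n^{2/3})$ |
| This work | $n^{4/7}\le K\le n^2$ | $\widetilde\Theta(K^{1/10}n^{4/5})$ |
| This work | $K\ge n^2$ | $\widetilde\Theta(n)$ |

*Table I. Testing $K$ pairs with arbitrary marginals, at fixed $\epsilon\le1/2$.*

At $K=n^{4/7}$, for example, arbitrary marginals require $\widetilde\Omega(n^{18/21})$ queries, while uniform marginals need only $\widetilde O(n^{16/21})$. We count queries only. We do not determine the dependence on $\epsilon$ or treat unequal alphabets.

### B. Techniques

With a table of $h\le n$ samples, marginal checks allow one pair to be tested in $\widetilde O(n/\sqrt h)$ further queries. Searching over the pairs then costs $\widetilde O(h+\sqrt K\,n/\sqrt h)$, which gives the first term of $Q$. Without the checks, one pair costs $\widetilde O(n^2/h^{3/2})$. The test then asks only whether one probability is too large, and $K$ such questions can be combined at an overhead of $K^{1/4}$. This gives the second term.

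For the lower bound, rows and columns receive random masses on dyadic scales between about $1/n$ and $1/T$, where $T$ is the number of queries. Dependence is planted in one pair, on cells whose row and column are both on the lowest scale. It affects the likelihood of a list of samples only when such a cell occurs twice. Whenever that happens, we compare the algorithm's state with its state on an independent input in which that row and column have been *promoted* to the highest scale. There the repetition is unremarkable.

The comparison can fail in two ways. The algorithm may notice the repetition or the promotion, which takes about $K^{1/3}n^{2/3}$ queries. Or it may collect so many repeated cells that promotion distorts the input measure, which helps only after about $K^{1/10}n^{4/5}$ queries.

### C. Related works

The classical complexity of one test was settled in [2] and [4], and we use the flattening of [4]. Our hard inputs combine Paninski's random signs [5] with the classical device of masking light elements by heavy ones [6], [4].

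Gilyén and Li [3] gave a quantum independence tester, which [1] improved. Our first tester uses a smoothed form of the passing probabilities in [1], with the table size left free. Our second follows Canonne, Kothari and O'Donnell [7] in building a random variable from a table and testing its mean. Grover search and multivariate mean estimation [8] handle $K$ bounded means at an overhead of about $\sqrt K$. Lemma 2 hides the relevant index among random ones, an idea from Belovs's learning graph for $k$-distinctness [9].

Lower bounds for single distribution tests have been obtained by sample-to-query lifting [10] and by moment matching [11]. We know of no earlier lower bound for the present problem that grows polynomially with $K$. Lemma 3 is a form of Zhandry's compressed oracle [12], and our comparison of states is a hybrid argument [13]. See [14] for a related framework.

### D. Organization

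Section II describes the testers, and Section III proves Theorem 2. Section IV constructs the hard distributions and the promotion map. Section V proves Theorem 1.

## II. The Testers

In Sections II and III, constants may depend on $\epsilon$, and $\ell=\lceil C\ln(2nK)\rceil$ for a large constant $C$. Each tester has a table size $h$. If the prescribed $h$ exceeds $n$, we instead run the classical tester of [2] on all pairs, using $O(n\ell)$ shared samples. It applies because the distance to the product of the marginals is at most three times the distance to any product.

### A. Flattening and preliminary samples

Draw $h\ell$ samples. Split each label of empirical frequency $x$ into $1+\lfloor hx\rfloor$ equally likely copies, choosing copies independently for different labels. This preserves each distance $\|p^k-p_I^k\times p_J^k\|_1$ and leaves at most $2n$ rows and $2n$ columns per pair. By the Chernoff bound, with probability $0.99$ every refined marginal mass is at most $2/s$, where $s=h$. We condition on this event. Under the additional promise in Theorem 2, we skip this step and put $s=n$.

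For a given pair, let $\tilde p$ be the refined law and let $a,b$ be its marginals. Put $\tilde q=a\times b$ and $\rho=\tilde p-\tilde q$. We write $\hat p,\hat q,\hat a,\hat b$ for independent empirical distributions of $h$ samples from $\tilde p,\tilde q,a,b$. The same draws from $p$ supply these for all pairs.

Whenever a cell occurs more than $\ell$ times in $\hat p$ or $\hat q$, we reject. Under independence each expected count is at most $4$, so all such checks together fail with probability at most $0.01$.

A list of independent samples, of any length, can be read in superposition with $O(1)$ purified queries per read [1, Section II-C]. We call it a *virtual list*.

### B. The tester with marginal checks

Let $h=\lceil\ell K^{1/3}n^{2/3}\rceil$. One round for one pair uses the table $G=h(\hat p-\hat q)$ and three virtual lists. The first holds $n$ samples from $a$, and the second holds $n$ samples from $b$. If a row or column $v$ occurs $m_v$ times in its list, put
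$$\alpha(v)=\frac hn+\frac1{1+m_v},\qquad F(r,c)=\alpha(r)\alpha(c).$$
The third list has $N$ entries $(z_t,\sigma_t)$, with $N$ sufficiently large. The sign $\sigma_t$ is uniform, and $z_t=(r_t,c_t)$ is drawn from $\tilde p$ if $\sigma_t=1$ and from $\tilde q$ otherwise. Define
$$X_\pm=\frac{n^2}{hN}\sum_t\big(\pm\sigma_tG(z_t)\big)_+F(z_t).$$
The round compares $X_\pm$ with a grid of constantly many thresholds, using Lemma 1. It either learns that one of them exceeds $200$ and rejects, or estimates both within $\epsilon^2/5000$. In the latter case it rejects if the estimate of $X_+-X_-$ exceeds $\epsilon^2/600$.

A pair *fails* if a majority of $\ell$ independent rounds reject. With the tables fixed, amplitude estimation [15] decides whether a uniformly random pair fails with probability at most $1/(100K)$ or at least $1/(2K)$. This takes $O(\sqrt K)$ calls, and the tester rejects in the second case.

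### C. The tester without marginal checks

Let $h=\lceil\ell K^{1/10}n^{4/5}\rceil$, or $h=\lceil\ell K^{1/6}n^{2/3}\rceil$ under the additional promise. In both cases $h\le s\le n$ and $h^3s^2\ge\ell^2n^4$. Put $d=\epsilon^2/(16n^2)$.

For each pair, let $t$ be the median of $\ell$ independent copies of $\langle2\hat p-\hat q,\ \hat a\times\hat b\rangle$, and draw a fresh table $\hat p$. Using Lemma 2, accept if $\langle\hat p,\tilde p\rangle\le t+d/4$ for every pair, and reject if $\langle\hat p,\tilde p\rangle\ge t+3d/4$ for some pair.

## III. Analysis of the Testers

### A. Correctness

*With marginal checks.* As $N$ grows, $X_+-X_-$ converges in probability to $\frac{n^2}2\langle\hat p-\hat q,F\rho\rangle$. Under independence this is zero. Moreover, $a_r\mathbb E\,\alpha(r)\le2/n+1/(n+1)\le3/n$, and likewise for columns. Hence $\mathbb E(X_++X_-)\le18$, and by Markov's inequality a round rejects with probability at most $1/4$.

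Suppose $\|\rho\|_1\ge\epsilon$. Put $u=400/h^2\ge100\max\tilde q$, and let $\rho^*=\min(\rho,u)$ and $\Xi=\sum F\rho\rho^*$. Either the cells with $\rho\le u$ or those with $\rho>u$ carry half of $\|\rho\|_1$. In the first case use Cauchy–Schwarz and $\sum1/F\le9n^2$. In the second use $F\ge h^2/n^2$. Both give $\Xi\ge\epsilon^2/(36n^2)$.

The variable $\langle\hat p-\hat q,F\rho^*\rangle$ has mean $\Xi$. Its variance is at most $8u\Xi/h$, because $F\le4$ and $(\tilde p+\tilde q)\rho^{*2}\le2u\rho\rho^*$. As $h^3\ge\ell^3n^2$, it exceeds $\Xi/2$ with probability $0.99$. The nonnegative variable $\langle\hat q,F(\rho-\rho^*)\rangle$ has mean at most $\Xi/100$, while $\langle\hat p,F(\rho-\rho^*)\rangle\ge0$. So with probability $0.9$ we have $X_+-X_-\ge\epsilon^2/300$, and a round rejects with probability at least $3/4$.

In both cases the majority errs with probability at most $1/(10^4K)$. By Markov's inequality over the tables, the promise required for amplitude estimation holds with probability $0.99$.

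*Without marginal checks.* Let $w$ be $\tilde p$ or $\tilde q$, with empirical distribution $\hat w$. Its marginals are $a$ and $b$, and $\mathbb E\hat a_r^2,\mathbb E\hat b_c^2\le6/(sh)$. By the law of total variance, $\operatorname{Var}\langle\hat w,\hat a\times\hat b\rangle$ is at most
$$\frac1h\Big[\sum_{r,c}w_{rc}\,\mathbb E\hat a_r^2\,\mathbb E\hat b_c^2+\sum_ra_r\,\mathbb E\Big(\sum_cw_{rc}\hat b_c\Big)^2+\sum_cb_c\Big(\sum_ra_rw_{rc}\Big)^2\Big]=O\Big(\frac1{h^3s^2}\Big).$$
So with probability $0.99$, every median $t$ is within $d/8$ of $2\langle\tilde p,\tilde q\rangle-\|\tilde q\|_2^2$.

Now put $u=16/s^2\ge4\max\tilde q$ and $p^*=\min(\tilde p,u)$. By Hoeffding's inequality, with probability $0.99$ every $\langle\hat p,p^*\rangle$ is within $d/8$ of $\langle\tilde p,p^*\rangle$. Under independence $p^*=\tilde p=\tilde q$, so $\langle\hat p,\tilde p\rangle\le t+d/4$. If $\|\rho\|_1\ge\epsilon$, then
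$$\langle\tilde p,p^*\rangle-2\langle\tilde p,\tilde q\rangle+\|\tilde q\|_2^2\ \ge\sum_{\tilde p\le u}\rho^2+\frac u2\sum_{\tilde p>u}|\rho|\ \ge\ d,$$
again because one of the two sets carries half of $\|\rho\|_1$. Thus $\langle\hat p,\tilde p\rangle\ge\langle\hat p,p^*\rangle\ge t+3d/4$.

### B. Query complexity

Consider a promise problem on lists, with *low* inputs $x$ and *high* inputs $x'$. Let $\Delta$ be the set of addresses where $x$ and $x'$ differ. For a matrix $A(x,x')$, let $\gamma(A)$ be the least value of $\max\|u_x\|\cdot\max\|v_{x'}\|$ over factorizations $A=\langle u_x,v_{x'}\rangle$. Define $\gamma_\Delta(A)$ in the same way for factorizations $A=\sum_{i\in\Delta}\langle u_{x,i},v_{x',i}\rangle$, where $u_x=\bigoplus_iu_{x,i}$ and $v_{x'}=\bigoplus_iv_{x',i}$.

The adversary theorem [16, Theorem 1.1] says that the problem is solvable with bounded error in $O(\gamma_\Delta(1))$ reads, where $1$ is the all-ones matrix. Direct sums show that $\gamma_\Delta$ is subadditive. Tensor products show that $\gamma_\Delta(AB)\le\gamma_\Delta(A)\gamma(B)$ for entrywise products. Expanding $1=(1-A)\sum_{m\ge0}A^m$ entrywise gives
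$$\gamma_\Delta(1)\le\frac{\gamma_\Delta(1-A)}{1-\gamma(A)}\qquad\text{whenever }\gamma(A)<1.\tag{1}$$

**Lemma 1.** *Let $X$ be $X_+$ or $X_-$, and fix constants $u\ge0$ and $g>0$. Then $X\le u$ can be distinguished from $X\ge u+g$ with $\widetilde O(n/\sqrt h)$ reads.*

*Proof.* Write $X=\sum_t\phi_t$ with $\phi_t=w_t\alpha(r_t)\alpha(c_t)$. Here $w_t\in[0,\ell n^2/(hN)]$ depends only on entry $t$. Primes refer to the high input. Since $\gamma(X/X')\le u/(u+g)$, it suffices by (1) to bound $\gamma_\Delta((X'-X)/X')$. We have
$$X'-X=\sum_{t\in\Delta}(\phi_t'-\phi_t)+\sum_{t\notin\Delta}w_t\big(\alpha'(r_t)-\alpha(r_t)\big)\alpha(c_t)+\sum_{t\notin\Delta}w_t\alpha'(r_t)\big(\alpha'(c_t)-\alpha(c_t)\big).$$
In the first sum, pair $(\phi_t)$ or $(\phi'_t)$ with the all-ones vector, and use $N\sum_t\phi_t^2\le4\ell n^2X/h$ and its primed version.

For the second sum, let $R$ be the row list. Then
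$$\alpha'(r)-\alpha(r)=\frac{\sum_{i\in\Delta}\big(\mathbf 1[R_i=r]-\mathbf 1[R'_i=r]\big)}{(1+m_r)(1+m'_r)}.$$
At address $i$, use one coordinate for each $t$ and each possible content of entry $t$. An input occupies only the coordinates matching its own entries, which enforces $t\notin\Delta$. The low entry is $\sqrt{w_t}\,\alpha(c_t)/(1+m_{r_t})$, the high entry is $\sqrt{w'_t}/(1+m'_{r'_t})$, and one of them is multiplied by its indicator. Summing squares over $i$ contributes a factor $m$ on the side with the indicator and $n$ on the other. We have $\max(m_r,1)/(1+m_r)^2\le\alpha(r)$ and $h/n\le\alpha\le2$. The squared norms are therefore at most $2X$ and $nX'/h$, with one extra factor $n$. The third sum is symmetric.

Dividing the high vectors by $X'\ge g$ completes the proof. ∎

**Lemma 2.** *Let $g_1,\dots,g_K$ be known $[0,1]$-valued functions of a sample, let $t_1,\dots,t_K$ be real, and let $0<\delta\le\nu\le1$. With bounded error, one can accept if $\mathbb Eg_k\le\min(t_k,\nu)$ for all $k$, and reject if $\mathbb Eg_k\ge t_k+\delta$ for some $k$, using $(K^{1/4}\sqrt\nu/\delta)\operatorname{polylog}(2K/\nu)$ queries.*

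*Proof.* It suffices to separate "$\mathbb Eg_k\le t_k$ for all $k$" from the rejecting case under the promise that all means are at most $4\nu$. To remove this promise, also run that procedure for each $\nu'=2^i\nu\le1$, $i\ge0$, with all thresholds and the gap equal to $\nu'$. Reject if any run rejects. If the largest mean exceeds $4\nu$, it lies in some $(2\nu',4\nu']$, and that run rejects.

Take a virtual list $x$ of length $N$, so long that all empirical means are within $\delta/4$ of the true ones with probability $0.99$. Put $f_k=g_k/\sqrt{5\nu}$ and $\eta=\delta/(2\sqrt{5\nu})$, and let $\mu_k$ be the average of $f_k$ over the list. Every $f_k^2$ has average at most $1$. After shifting and rescaling the thresholds, low inputs have $\mu_k\le t_k$ for all $k$. Each high input has an index $j=j(x')$ with $\mu_j'\ge t_j+\eta$.

Let $\beta=K^{-1/4}$, $\Lambda=\ln(4K)$ and $L=\Lambda/(\beta\eta)$. Take independent variables $\tau_k,\xi_k$ for $k\in[K]$. Each $\tau_k$ is uniform on $[0,\beta]$ with probability $\beta^2/2$ and is zero otherwise. Each $\xi_k$ has density $\frac2\pi(1+\xi^2)^{-2}$, hence mean $0$ and variance $1$. The function $\varpi(\xi)=2(1-\mathrm i\xi)/(1+\mathrm i\xi)$ has modulus $2$, and the residue at $-\mathrm i$ gives
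$$\mathbb E\,\varpi(\xi)e^{\mathrm i\xi u}=\frac4\pi\int\frac{e^{\mathrm i\xi u}\,d\xi}{(1-\mathrm i\xi)(1+\mathrm i\xi)^3}=e^u\qquad(u\le0).\tag{2}$$

For a sample $y$, let $V(y)=\frac1K\sum_kf_k(y)^2$ and define
$$w(y)=\sum_k(\tau_k-\mathbb E\tau_k)f_k(y)+\sqrt{2\Lambda(1+V(y))},\qquad\zeta(y)=w(y)_++\mathrm i\sum_k\xi_k\tau_kf_k(y).$$
The variables $\tau_kf_k(y)$ are nonnegative, and their second moments sum to at most $V(y)$. Chernoff's method with $e^{-z}\le1-z+z^2/2$ gives $\Pr[w(y)\le0]\le e^{-\Lambda}\le1/K$. Also, the list average of $\mathbb E|\zeta|^2$ is $O(\Lambda)$.

For $r\in[0,1]$, put $c_i=e^{-rL\zeta(x_i)/N}$ and associate with $x$ the unit vector $\bigotimes_i\big(c_i|\bot\rangle+\sqrt{1-|c_i|^2}\,|x_i\rangle\big)$. The vectors of $x$ and $x'$ have inner product $e^{-rLZ}$, where
$$Z=\frac1N\sum_{i\in\Delta}\big(\overline{\zeta(x_i)}+\zeta(x_i')\big).$$
A factor $e^{-rLZ}$ is therefore free in any factorization. Expectations are realized by direct integrals of vectors. Since $\operatorname{Im}Z=\sum_k\xi_k\tau_k(\mu_k'-\mu_k)$, identity (2) gives
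$$A_t:=\mathbb E\big[\varpi(\xi_j)e^{-LZ}\,\big|\,\tau_j=t\big]=e^{Lt(\mu_j-\mu_j')}\,\mathbb E\big[e^{-LZ}\,\big|\,\tau_j=t,\ \xi_j=0\big].\tag{3}$$
We apply (1) to $A_\beta$. The low vectors may not depend on $j$.

*The matrix $A_\beta$.* Use the right side of (3). The low input takes a direct sum over all candidates $k$ for $j$, with weights $e^{L\beta(\mu_k-t_k)}\le1$. The high input uses only summand $j$, with weight $e^{L\beta(t_j-\mu'_j)}\le1/(4K)$. Thus $\gamma(A_\beta)\le1/4$.

*The matrix $1-A_0$.* It equals $L\,\mathbb E[\int_0^1Ze^{-rLZ}dr\mid\tau_j=0]$. The conditioning is a factor of at most $2$ on the high side. Each of the two sums in $Z$ pairs $\zeta/\sqrt N$ with $1/\sqrt N$. Thus $\gamma_\Delta(1-A_0)=O(L\sqrt\Lambda)$.

*The matrix $A_0-A_\beta$.* The right side of (3) is Lipschitz in $t$. Differentiating, applying (2) again and integrating gives
$$A_0-A_\beta=\frac{2L}\beta\,\mathbb E\Big[\mathbf 1[\tau_j>0]\,\varpi(\xi_j)\,e^{-LZ}\,\frac1N\sum_{i\in\Delta}\Big(f_j(x'_i)\big(1+\mathbf 1[w(x_i')>0]\big)-f_j(x_i)\mathbf 1[w(x_i)\le0]\Big)\Big].$$
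For the first term in the sum, the low entry is $1/\sqrt N$. For the second, it is the vector $\big(f_k(x_i)\mathbf 1[w(x_i)\le0]/\sqrt N\big)_{k\in[K]}$, of which the high side selects coordinate $j$. Both choices have total squared norm at most $1$, since $\Pr[w\le0]\le1/K$. The high vectors have norm $O(\beta)$ because of the factor $\mathbf 1[\tau_j>0]$. Thus $\gamma_\Delta(A_0-A_\beta)=O(L)$.

By (1), $O(L\sqrt\Lambda)$ reads suffice. ∎

*Proof of Theorem 2.* By Lemma 1, the first tester costs $\widetilde O(h+\sqrt K\,n/\sqrt h)=\widetilde O(K^{1/3}n^{2/3})$. In the second tester, let $g_k$ be $h\hat p/\ell$ evaluated at the $k$th refined pair. Take $\nu=4h/(\ell s^2)$ and $\delta=hd/(2\ell)$. By Lemma 2 the cost is $\widetilde O(h+K^{1/4}n^2/(s\sqrt h))$. This is $\widetilde O(K^{1/10}n^{4/5})$ for $s=h$ and $\widetilde O(K^{1/6}n^{2/3})$ for $s=n$. The classical tester supplies the bound $\widetilde O(n)$. ∎

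## IV. The Hard Distributions

Fix a tester with $T$ queries and error at most $0.01$. Reducing the error to this level costs a constant factor. After replacing $n$ by $\lfloor n/2\rfloor$, we may let every label consist of an element of $[n]$ and a sign bit.

Put $M=T+1$. We may assume $M\le n/(C\ln^2(2nK))$ for a large absolute constant $C$, since otherwise Theorem 1 holds. Set
$$J=\lfloor\log_2(n/M)\rfloor,\qquad\kappa=2^{-J},\qquad C_0=3000J,\qquad\lambda=(128C_0\kappa)^2.$$
Then $\lambda=\widetilde O(M^2/n^2)$, $\lambda\ln(2K)\le1/1000$ and $4\kappa\le1$.

### A. Random levels and planted signs

For each pair $k$, let $V_k$ be a set of $n$ rows and $n$ columns, which we call *vertices*. Give all vertices independent *levels* $\theta_v\in\{0,\dots,J\}$, with $\Pr[\theta_v=j]=2^{-j}/(1000J)$ for $j\ge1$.

Under $p_\theta$ all $2K$ labels are independent. Each label picks its vertex $v$ with probability proportional to $2^{\theta_v}$, and has a uniform sign bit. Every normalizing sum is at least $n$, so a vertex of level $j$ has mass at most $2^j/n\le1/M$.

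A *cell* is a row together with a column of the same pair. It is *light* if both have level $0$. For a pair $k$ and independent uniform signs $\sigma_z$ on its cells, define
$$p_{\theta,k,\sigma}(y)=p_\theta(y)\big(1+\sigma_z\chi\,\mathbf 1[z\text{ is light}]\big).$$
Here $z$ is the cell of $y$ in pair $k$, and $\chi$ is the product of the two sign bits of that pair. This changes neither the marginals of the labels nor the probabilities of the cells.

On each axis, the total weight of the positive levels has mean $n/1000$. By Markov's inequality, the light cells of pair $k$ have mass at least $0.81$ with probability $0.98$. That mass equals the $\ell_1$ distance of the pair from the product of its marginals.

For a list $\mathbf y$ of at most $M$ independent samples, let $\mathbb P$ be the joint law of $(\theta,\mathbf y)$ under $p_\theta$. Let $\mathbb Q_k$ be the joint law of $(\theta,\sigma,\mathbf y)$ under $p_{\theta,k,\sigma}$. Write $N_v$ for the number of samples at vertex $v$.

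Suppose that $\theta$ arises from $\vartheta$ by lowering one vertex $v$ by $j\ge1$ levels. The prior ratio is at most $1000J\,2^j$, and the ratio of the normalizing sums is at most $1+1/M$. Hence
$$\mathbb P(\theta,\mathbf y)\le C_0\,2^{-j(N_v-1)}\,\mathbb P(\vartheta,\mathbf y).\tag{4}$$

Let $f$ be a vector-valued function of one sample, and let $P_\vartheta f$ be its mean under $p_\vartheta$. Let $\Pi_kf$ be its conditional mean given the $k$th pair, minus $P_\vartheta f$. The $\Pi_k$ are mutually orthogonal projections in $L^2(p_\vartheta)$.

Suppose that $\theta$ arises from $\vartheta$ by lowering the vertices of a set $S\subseteq V_k$. Then $p_\theta/p_\vartheta$ equals a constant $c\le2^{|S|}$ on samples that avoid $S$, and lies in $[0,c]$ elsewhere. Subtracting this constant and putting $f_v=P_\vartheta(\mathbf 1_v|\Pi_kf|)$, we obtain
$$p_\theta\le2^{|S|}p_\vartheta,\qquad|(P_\theta-P_\vartheta)f|\le2^{|S|}\sum_{v\in S}f_v,\qquad\sum_{v\in V_k}f_v^2\le\frac2MP_\vartheta|\Pi_kf|^2.\tag{5}$$
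The last bound is Cauchy–Schwarz, since a sample meets two vertices of $V_k$.

### B. Running the tester on a short list

Write $\mathbf y=(y_0,\dots,y_T)$ and $\bar{\mathbf y}=(y_1,\dots,y_T)$. On functions of $\mathbf y$, let $P$ average over $y_0\sim p$.

**Lemma 3.** *For any finite family of inputs $p$ satisfying the promise, there is a circuit on $L^2(p^{\otimes M};\mathcal H)$ that solves the testing problem with error at most $0.02$. It starts from a constant function, ends with a projection on $\mathcal H$, and uses the following gates:*

1. *unitaries on $\mathcal H$ that depend on $\mathbf y$;*
2. *permutations of the list controlled by $\mathcal H$;*
3. *at most $2T$ gates $I\otimes X+P\otimes(I-X)$, where $X$ flips a fixed qubit.*

*Only $P$ depends on $p$.*

*Proof.* Draw $x\sim p^{\otimes N}$. Give the tester the oracle that Fourier transforms an address register and then adds $x_i$ to the outcome register. It prepares $N^{-1/2}\sum_i|x_i\rangle|i\rangle$. With probability tending to one as $N\to\infty$, a rotation within $o(1)$ of the identity turns it into an oracle for $p$. So for large $N$ the average error is at most $0.02$.

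After $t$ queries, the state is a sum of functions of at most $t$ entries of $x$. It has an orthogonal decomposition $\sum_{|S|\le t}\Psi_S(x_S)$, in which $\Psi_S$ has mean zero in each argument. Encode it isometrically as $\sum_S|S\rangle\Psi_S(y_1,\dots,y_{|S|})$, with the arguments in address order.

To query address $i$, first move its argument to slot $0$ if $i\in S$, closing the gap. The components with $i\in S$ now lie in the kernel of $P$, and the others lie in its range. Gate 3 therefore clears the bit $\mathbf 1[i\in S]$. Apply the query with $y_0$ in place of $x_i$. Then recompute the bit with gate 3 and undo the move. ∎

Let $\Psi(\theta,\mathbf y)$ denote the state of this circuit on input $p_\theta$, at an arbitrary time. Put $\bar\Psi(\theta,\bar{\mathbf y})=P_\theta\Psi(\theta,\cdot\,,\bar{\mathbf y})$, and let $\Pi_k$ act on $y_0$. Then
$$\sum_k\|\Pi_k\Psi\|_{\mathbb P}^2\le1.\tag{6}$$

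### C. Promoting repeated light cells

Fix $k$. A cell of pair $k$ is *repeated* if it occurs at least twice in the list. Let $R_k$ count the repeated cells. Given $(\theta,\mathbf y)$, let $F$ be the set of repeated light cells and let $S$ be the set of their endpoints. The *promotion* $\theta^*=\theta^*(\theta,\mathbf y)$ raises every vertex of $S$ to level $J$.

**Lemma 4.** *Let $\mathbf y$ have length at most $M$ and satisfy $\lambda R_k\le1$. For all levels $\vartheta$ and every vertex $v$,*
$$\sum_{\theta:\ \theta^*=\vartheta}8^{|S|}\,\mathbb Q_k(\theta,\mathbf y)\le3\,\mathbb P(\vartheta,\mathbf y),\qquad\sum_{\theta:\ \theta^*=\vartheta,\ v\in S}8^{|S|}\,\mathbb Q_k(\theta,\mathbf y)\le3\lambda\,\mathbb P(\vartheta,\mathbf y).$$

*Proof.* Averaging over $\sigma$ removes the factor of any cell that occurs only once. So $\mathbb Q_k(\theta,\mathbf y)\le\mathbb P(\theta,\mathbf y)\prod_{v\in S}2^{N_v}$. If $v\in S$ lies on $d_v\ge1$ cells of $F$, then $N_v-1\ge d_v$. Applying (4) to each vertex of $S$, and using $N_v\le2^{N_v}$, gives
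$$8^{|S|}\,\frac{\mathbb Q_k(\theta,\mathbf y)}{\mathbb P(\vartheta,\mathbf y)}\prod_{v\in S}N_v\le\prod_{v\in S}32C_0(4\kappa)^{N_v-1}\le\prod_{v\in S}(128C_0\kappa)^{d_v}=\lambda^{|F|}.$$
Given $\vartheta$, the set $F$ determines $\theta$. Summing over sets of repeated cells gives $(1+\lambda)^{R_k}\le3$. If $v\in S$, then $F$ contains one of at most $N_v$ cells at $v$. The restricted sum of $\lambda^{|F|}$ is then at most $3\lambda N_v$, and the factor $N_v$ cancels. ∎

## V. Analysis of the Hard Distributions

### A. What a short computation can collect and learn

**Lemma 5.** *For each $k$, let $g_k\ge0$ depend on $\theta$ and, symmetrically, on the $k$th pairs of a list. Suppose that $g_k(\mathbf y)\ge g_k(\bar{\mathbf y})$ and*
$$P_\theta\big(g_k(\mathbf y)-g_k(\bar{\mathbf y})\big)^2\le\beta^2g_k(\bar{\mathbf y}).$$
*Then $W=1+\sum_kg_k(\mathbf y)$ satisfies $\|\sqrt W\,\Psi\|_{\mathbb P}\le\sqrt{\mathbb E_{\mathbb P}W}+8T\beta$.*

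*Proof.* Fix $\theta$ and $\bar{\mathbf y}$, and let $w^2=P_\theta W$. The $K$ pairs of $y_0$ are independent, so $\operatorname{Var}W\le\beta^2w^2$. It follows that $P_\theta(\sqrt W-w)^2\le\beta^2$, and so the commutator of $\sqrt W$ with $P_\theta$ has norm at most $2\beta$. Each gate of type 3 thus increases $\|\sqrt W\Psi\|$ by at most $4\beta$. The other gates commute with $W$. ∎

We use this twice. First take $g_k=\min\{1,(2K)^{4\lambda R_k-1}\}$. A new sample lands in an occupied cell with probability at most $M\cdot M^{-2}=1/M$. Hence $\beta=8\lambda\ln(2K)/\sqrt M$ is admissible, and $\mathbb Eg_k\le\mathbb Ee^{R_k}/(2K)\le e^2/(2K)$. Therefore
$$\sum_k\big\|\mathbf 1[\lambda R_k\ge1/4]\,\Psi\big\|_{\mathbb P}^2=\widetilde O(1+M\lambda^2).\tag{7}$$

Next put $N_0=\lceil\log_2(2nK)\rceil$. Let $\psi(N)=2^{N-N_0}$ for $N\le N_0$, and $\psi(N)=1+N-N_0$ otherwise. Take $g_k=\sum_{v\in V_k,\ \theta_v\le1}\psi(N_v)$. These vertices have mass at most $2/n$, and $(\psi(N+1)-\psi(N))^2\le\psi(N)$. So $\beta=2/\sqrt n$ is admissible. Also $\mathbb EW=O(1)$, because $\psi(N)\le2^{N-N_0}$. Since $N\le N_0\psi(N)$ for $N>N_0$,
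$$\mathbb E_{\mathbb P}\Big[|\Psi|^2\sum_{v:\ \theta_v\le1}N_v\mathbf 1[N_v>N_0]\Big]=\widetilde O(1+M^2/n)=\widetilde O(M).\tag{8}$$

The next lemma says that, over all $K$ pairs together, the state is sensitive to the promotion of only about $M$ sampled vertices. The intermediate levels are needed here. Write $\theta^v$ for $\theta$ with $v$ raised to level $J$.

**Lemma 6.** *With $N_v$ counted in $\bar{\mathbf y}$, and $v$ ranging over the vertices of all pairs,*
$$\mathcal I:=\mathbb E_{\mathbb P}\sum_{v:\ \theta_v=0}N_v\,\big|\bar\Psi(\theta^v)-\bar\Psi(\theta)\big|^2=\widetilde O(M).$$

*Proof.* Let $\theta+jv$ denote $\theta$ with $v$ raised by $j$ levels. Put
$$A^2=\mathbb E_{\mathbb P}\sum_{v:\ \theta_v<J}|\Psi(\theta+v)-\Psi(\theta)|^2,\qquad B^2=\mathbb E_{\mathbb P}\sum_{v:\ \theta_v<J}|(P_{\theta+v}-P_\theta)\Psi(\theta+v)|^2.$$
In $B^2$, change variables to $\vartheta=\theta+v$. This costs a factor $2C_0$ by (4). Then (5) and (6) give $B^2\le16C_0/M$ at all times.

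Initially $A=0$. Gates of types 1 and 2 preserve $A$, and a gate of type 3 increases it by at most $2B$. Hence $A^2=\widetilde O(M)$. The analogous quantity $\bar A$ for $\bar\Psi$ is at most $A+B$.

Telescoping through the levels gives
$$\mathcal I\le J\sum_{j=0}^{J-1}\mathbb E_{\mathbb P}\sum_{v:\ \theta_v=0}N_v\,\big|\bar\Psi(\theta+(j+1)v)-\bar\Psi(\theta+jv)\big|^2.$$
For $j\ge1$, change variables to $\theta+jv$. By (4) and $N_v2^{-j(N_v-1)}\le1$, these terms total at most $C_0\bar A^2$. For $j=0$, the vertices with $N_v\le N_0$ contribute at most $N_0\bar A^2$.

For the remaining vertices, bound the squared difference by $2|\bar\Psi(\theta+v)|^2+2|\bar\Psi(\theta)|^2$, and apply (4) to the first part. Since $|\bar\Psi|^2\le P_\theta|\Psi|^2$, the result is at most $2C_0$ times the left side of (8). ∎

### B. Proof of Theorem 1

Let $\Psi^k(\theta,\sigma,\mathbf y)$ be the state on input $p_{\theta,k,\sigma}$, and let $P'$ be the corresponding average over $y_0$. Define
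$$\phi=\min\{1,(2-2\lambda R_k)_+\},\qquad(\Gamma_k\Phi)(\theta,\sigma,\mathbf y)=\phi(\mathbf y)\,\Phi(\theta^*,\mathbf y).$$
By Lemma 4, $\Gamma_k$ has norm at most $\sqrt3$ from $L^2(\mathbb P)$ to $L^2(\mathbb Q_k)$. Both $\phi$ and $\theta^*$ are symmetric in the list. So $\Gamma_k$ commutes with gates of types 1 and 2, and with the final projection. We track
$$D^2=\frac1K\sum_k\|\Psi^k-\Gamma_k\Psi\|^2_{\mathbb Q_k}.$$

At the start, $D^2\le\max_k\mathbb Q_k(\lambda R_k>1/2)\le2\lambda<0.01$, because $\mathbb ER_k\le1$. At the end, the rejection probability is at most $0.02$ under $\mathbb P$ and at least $0.96$ under each $\mathbb Q_k$. Hence the final value satisfies $D\ge\sqrt{0.96}-\sqrt{0.06}>0.7$.

A gate of type 3 increases $D$ by at most twice the root mean square, over $k$, of $\|(P'\Gamma_k-\Gamma_kP)\Psi\|_{\mathbb Q_k}$. Planting and promotion involve only pair $k$. So $P'\Gamma_k$ annihilates $\Psi-\bar\Psi-\Pi_k\Psi$, which has mean zero over the other pairs of $y_0$. Thus
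$$(P'\Gamma_k-\Gamma_kP)\Psi=P'\Gamma_k\Pi_k\Psi-(I-P')\Gamma_k\bar\Psi.\tag{9}$$

To bound these two terms, let $\bar\phi$, $S$ and $\vartheta=\theta^*(\theta,\bar{\mathbf y})$ be computed from $\bar{\mathbf y}$. Let $\mathcal N$ be the event that $y_0$ lands in a cell of pair $k$ occupied by $\bar{\mathbf y}$. Let $\mathcal L\subseteq\mathcal N$ be the event that this cell is also light. Conditionally on $(\theta,\sigma,\bar{\mathbf y})$,
$$\Pr(\mathcal N)\le1/M,\qquad\Pr(\mathcal L)\le M/n^2,\qquad0\le\bar\phi-\phi\le2\lambda\mathbf 1_{\mathcal N}.$$
Outside $\mathcal L$ we have $\theta^*(\theta,\mathbf y)=\vartheta$. Both terms of (9) vanish unless $\lambda R_k(\bar{\mathbf y})\le1$, so Lemma 4 applies to $\bar{\mathbf y}$.

*The first term of (9).* Let $f=(\Pi_k\Psi)(\vartheta,\cdot\,,\bar{\mathbf y})$, so that $P_\vartheta f=0$. Then
$$P'\Gamma_k\Pi_k\Psi=P'(\mathbf 1_{\mathcal L}\Gamma_k\Pi_k\Psi)+P'\big(\mathbf 1_{\mathcal L^c}(\phi-\bar\phi)f\big)+\bar\phi\Big[-P_\theta(\mathbf 1_{\mathcal L}f)+\sum_z\sigma_zP_\theta(\mathbf 1_z\chi f)+(P_\theta-P_\vartheta)f\Big],$$
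where $z$ ranges over the unoccupied light cells. We bound the squared norms of the five pieces as multiples of $\|\Pi_k\Psi\|^2_{\mathbb P}$.

1. Cauchy–Schwarz and $\|\Gamma_k\|^2\le3$ give the factor $3M/n^2$.
2. The squared modulus is at most $(4\lambda^2/M)P'|f|^2$. By (5), $P'|f|^2\le2^{|S|+1}P_\vartheta|f|^2$. Lemma 4 gives the factor $O(\lambda^2/M)$.
3. The squared modulus is at most $(M/n^2)P_\theta|f|^2$. The same argument gives $O(M/n^2)$.
4. Given $(\theta,\bar{\mathbf y})$, the signs of unoccupied cells are independent and uniform, and $f$ does not depend on them. The mean square is at most $n^{-2}P_\theta|f|^2$, which gives $O(1/n^2)$.
5. By (5), the squared modulus is at most $8^{|S|}\sum_{v\in S}f_v^2$. The second bound of Lemma 4 and the last bound of (5) give $6\lambda/M$.

Since $\lambda/M=\widetilde O(M/n^2)$, inequality (6) yields
$$\sum_k\|P'\Gamma_k\Pi_k\Psi\|_{\mathbb Q_k}^2=\widetilde O(M/n^2).\tag{10}$$

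*The second term of (9).* The function $\bar\phi\,\bar\Psi(\vartheta)$ does not depend on $y_0$. So the norm of this term is at most that of
$$\Gamma_k\bar\Psi-\bar\phi\,\bar\Psi(\vartheta)=(\phi-\bar\phi)\bar\Psi(\vartheta)+\phi\big(\bar\Psi(\theta^*)-\bar\Psi(\vartheta)\big).$$
The first part vanishes unless $\mathcal N$ occurs and $\lambda R_k(\bar{\mathbf y})\ge1/4$. By Lemma 4 and (7), its squared norms sum over $k$ to
$$\widetilde O\Big(\frac{\lambda^2}M(1+M\lambda^2)\Big)=\widetilde O\Big(\frac M{n^2}+\frac{M^8}{n^8}\Big).\tag{11}$$

The second part vanishes unless $y_0$ lands in an occupied light cell $(r,c)$. Each such cell has probability at most $n^{-2}$. In that case $\vartheta_r,\vartheta_c\in\{0,J\}$ and $\theta^*=(\vartheta^r)^c$. By Lemma 4, the squared norm is at most
$$\frac3{n^2}\,\mathbb E_{(\vartheta,\bar{\mathbf y})\sim\mathbb P}\sum_{\substack{(r,c)\text{ occupied}\\ \vartheta_r,\vartheta_c\in\{0,J\}}}\big|\bar\Psi((\vartheta^r)^c)-\bar\Psi(\vartheta)\big|^2.$$
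Split the difference at $\bar\Psi(\vartheta^r)$. In the half that promotes $c$, change variables to $\vartheta^r$ if $\vartheta_r=0$. This costs at most $C_0$ by (4), since $N_r\ge1$. A vertex $v$ lies on at most $N_v$ occupied cells. By Lemma 6, the sum over $k$ is therefore
$$O(C_0\,\mathcal I/n^2)=\widetilde O(M/n^2).\tag{12}$$

*Conclusion.* The quantity $D$ must grow by at least $0.6$, and there are at most $2M$ gates of type 3. By (10)–(12),
$$1=\widetilde O\Big(\frac{M^2}K\Big(\frac M{n^2}+\frac{M^8}{n^8}\Big)\Big)=\widetilde O\Big(\frac{M^3}{Kn^2}+\frac{M^{10}}{Kn^8}\Big).$$
Hence $M=\widetilde\Omega(\min\{K^{1/3}n^{2/3},K^{1/10}n^{4/5}\})$. Together with the case $M=\widetilde\Omega(n)$ set aside in Section IV, this proves Theorem 1. ∎
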